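# Federated PCA for Spiked Covariance Matrices: The Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cai, Xia and Zhang (2024) showed that the minimax risk of differentially private federated PCA is, up to logarithmic factors, a scaled harmonic mean of the clients' local rates. This paper determines the risk up to a factor $1+o(1)$ as the dimension grows. We assume that each client can estimate consistently on its own, and that most of the information comes from clients whose sampling and privacy errors are of different orders. Without the second assumption, our bounds match up to an absolute constant. The privacy term carries an explicit constant, which equals $\pi^2$ at rank one, equals $8$ at rank two, and tends to $2\pi$ as the rank grows.

The upper bound is attained in one round, with $(\varepsilon,\delta)$-privacy on all data sets and no $\log(1/\delta)$ factor. It uses an exponential mechanism whose potential is a Legendre transform. Stein's method shows that its normalizing constant is nearly insensitive to a single record. The lower bound holds for fully interactive protocols.

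## 1 Introduction

Principal component analysis (PCA) is often needed for data that are spread over several institutions and cannot be pooled. In the federated model, each institution communicates with a central server, and its messages must be differentially private (DP) with respect to its own records (Dwork et al., 2006). Sample sizes and privacy budgets may differ between institutions.

Li et al. (2024) studied this problem under the spiked covariance model. They found that the reciprocal of the optimal squared error is, to within logarithmic factors, the sum of the reciprocals of the local squared errors. A result at that resolution leaves three questions open. Is the factor $\log(1/\delta)$ paid by the Gaussian mechanism necessary? Is the harmonic mean formula exact? Can interaction improve the leading constant?

This paper answers these questions in high dimension by computing the leading term of the minimax risk.

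The main difficulty is the upper bound. The lower bound suggests that an optimal mechanism lets each record multiply the output density by $e^{\varepsilon/2}$ or $e^{-\varepsilon/2}$, according to the sign of one projection of its score. The standard exponential mechanism allows only $e^{\pm\varepsilon/4}$, because it reserves half of the budget for its normalizing constant. This costs a factor of four in risk. We construct a mechanism that avoids the loss and remains private on arbitrary data.

### 1.1 Problem formulation

Let $\mathbb O^{p\times r}$ be the set of $p\times r$ matrices with orthonormal columns. For a fixed $C_0\ge1$, put
$$
\Theta(\lambda,\sigma^2)=\big\{U\Lambda U^\top+\sigma^2I_p:\ U\in\mathbb O^{p\times r},\ \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\ \lambda\le\lambda_k\le C_0\lambda\big\}.
$$
This is the class of Li et al. (2024), normalized so that $\lambda$ is the smallest permitted spike. The values $r,\lambda,\sigma^2$ are known, and the target is $P=UU^\top$. Client $j\in[m]$ holds $n_j$ records. All records are independent with law $N(0,\Sigma)$.

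A *protocol* consists of finitely many steps. At each step, one client is selected on the basis of the transcript so far. It publishes a function of that transcript, its data and its private randomness. The transcript $T$ includes all public and server randomness. The protocol is *federated $(\boldsymbol\varepsilon,\boldsymbol\delta)$-DP* if, for every $j$,
$$
\mathbb P(T\in\mathcal Q\mid X)\le e^{\varepsilon_j}\,\mathbb P(T\in\mathcal Q\mid X')+\delta_j
$$
for all events $\mathcal Q$ and all data sets $X,X'$ that differ by an arbitrary replacement of one record of client $j$. We take $0<\varepsilon_j\le1$. The minimax risk is
$$
\mathcal R^*=\inf\ \sup_{\Sigma\in\Theta(\lambda,\sigma^2)}\mathbb E\|\widehat P(T)-P\|_{\rm F}^2,
$$
where the infimum is over all such protocols and all rank-$r$ projector estimators.

Write $q=p-r$ and $d=qr$, and set
$$
h=\frac{\lambda^2}{\sigma^2(\lambda+\sigma^2)},\qquad \mu_r=\mathbb E\|N(0,I_r)\|,\qquad \nu_r=\frac{2\pi r}{\mu_r^2}\in[2\pi,\pi^2].
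$$
Define
$$
\xi_j^2=\frac d{n_j}+\nu_r\frac{d^2}{n_j^2\varepsilon_j^2},\qquad \Psi_j^2=\frac{2\xi_j^2}{h},\qquad \mathcal H=\frac1{\sum_{j=1}^m\Psi_j^{-2}},\qquad \kappa_j=\frac{n_j\varepsilon_j^2}{d}.
$$
Privacy dominates the error of client $j$ when $\kappa_j$ is small, and sampling dominates when it is large.

Limits are taken as $p\to\infty$. Every parameter except $C_0$ may depend on $p$, and $m\ge1$ is unrestricted. The following conditions are understood uniformly in $j$.

* **(C1)** $r/p\to0$, $\ \Psi_j\to0$, and $n_j\varepsilon_j/\{pr^2\log(2+\lambda/\sigma^2)\}\to\infty$.
* **(C2)** $\log\{n_j(2+\lambda/\sigma^2)\}=o(p^{1/3})$ and $\log(1/\delta_j)=o(p^{1/3})$.
* **(C3)** $\delta_j(r+\log n_j)=o(\varepsilon_j^2)$.

For fixed $r$ and bounded $\lambda/\sigma^2$, (C1) reduces to $\max_j\Psi_j\to0$. Conditions (C2) and (C3) then hold, for example, if the $n_j$ are polynomial in $p$ and $\delta_j=n_j^{-2}$.

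### 1.2 Main contribution

Under (C1)–(C3) we prove that $(1-o(1))\mathcal H\le\mathcal R^*\le C\mathcal H$ for an absolute constant $C$. Suppose in addition that
$$
\sum_{j:\ t\le\kappa_j\le1/t}\Psi_j^{-2}=o\Big(\sum_{j=1}^m\Psi_j^{-2}\Big)\qquad\text{for every fixed }t\in(0,1). \tag{1}
$$
Our main result is that then
$$
\boxed{\ \mathcal R^*=(1+o(1))\,\frac{2\sigma^2(\lambda+\sigma^2)}{\lambda^2}\Bigg[\sum_{j=1}^m\Big(\frac{r(p-r)}{n_j}+\nu_r\frac{r^2(p-r)^2}{n_j^2\varepsilon_j^2}\Big)^{-1}\Bigg]^{-1}.\ } \tag{2}
$$
Condition (1) allows any mixture of clients with $\kappa_j\to0$ and clients with $\kappa_j\to\infty$. For $m$ identical clients with $r=1$ and $n\varepsilon^2=o(p)$, the formula reads
$$
\mathcal R^*\sim 2\pi^2\,\frac{\sigma^2(\lambda+\sigma^2)}{\lambda^2}\cdot\frac{p^2}{mn^2\varepsilon^2}.
$$

Theorems 1 and 3 of Li et al. (2024) leave a gap of order $(1+r^{-1}\log n_j)\log(1/\delta_j)$ in the privacy term. Formula (2) reduces this gap to $1+o(1)$. Under its conditions, the harmonic mean law is asymptotically exact, the leading term does not depend on $\boldsymbol\delta$, and interaction does not reduce it. Our privacy guarantee is also stronger, since theirs holds with high probability under the model and for replacement by an independent copy.

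The result has limits. We do not identify the constant when clients with $\kappa_j\asymp1$ carry a fixed share of the information. We require local consistency, whereas Li et al. (2024) allow local errors up to a small multiple of $\sqrt r$. Unlike their algorithm, ours is not claimed to run in polynomial time.

### 1.3 Related work

For a single data holder, rates for private PCA that are optimal up to logarithms appear in Liu et al. (2022), Cai, Xia and Zha (2024), and Düngler and Sanyal (2026). Cen, Wang and Cho (2026) obtained a harmonic mean rate under worst-case federated privacy for tensor factor models, again up to logarithms. Yun and Dudeja (2025) computed the exact asymptotic utility and privacy loss of the classical exponential mechanism for PCA on a given data set. They characterize one mechanism, while (2) optimizes over all protocols.

Our construction borrows several ideas:

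* the exponential mechanism (McSherry and Talwar, 2007), with scores that maximize over one-dimensional projections (Brown et al., 2021; Liu, Kong and Oh, 2022);
* private hypothesis selection (Bun et al., 2019) and propose-test-release (Dwork and Lei, 2009);
* filtering by a pairwise relation (Tsfadia et al., 2022), whose stability we obtain from the classical alternating-path property of greedy matchings;
* averaging of local projectors (Fan et al., 2019; Li et al., 2024).

Sign mechanisms are familiar from local privacy (Duchi, Jordan and Wainwright, 2018; Kalinin and Steinberger, 2025). The observation that the Hessian of a convex potential gives a Stein kernel for its gradient is due to Fathi (2019).

The lower bound sharpens the score arguments of Cai, Wang and Zhang (2023), Cai, Chakraborty and Vuursteen (2024), and Li et al. (2024). Decompositions of Fisher information over the parties of an interactive protocol appear in Barnes, Chen and Özgür (2020).

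### 1.4 Organization of the paper

Section 2 gives the algorithm and its guarantees. Section 3 gives the lower bound and deduces (2). Section 4 discusses what remains open. Appendix A contains the main proofs, supported by the lemmas of Appendix B and the matrix calculations of Appendix C.

## 2 Optimal Federated PCA by a Legendre Mechanism

Rescale the data so that $\sigma=1$, and fix $\eta\in(0,1/10]$. The algorithm uses constants $B\ge1$, $K\ge1$ and $\kappa_0\in(0,1)$, which depend only on $\eta$ and are chosen in Appendix A.1. We describe one client and omit the index $j$.

*Pilot estimator.* Let $\mathsf{TV}(\Sigma,\Sigma')$ be the total variation distance between the corresponding centered Gaussian laws. Let $\mathcal N$ be a maximal $\xi$-separated subset of $\Theta(\lambda,1)$ in this distance. Let $\mathcal A$ consist of the sets $\{x:\|L_1^\top x\|^2-\|L_2^\top x\|^2>t\}$, with $L_1,L_2\in\mathbb R^{p\times r}$ and $t\in\mathbb R$.

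Write $\widehat{\mathbb P}$ for the empirical law of the first $n_0=\lceil\eta n\rceil$ records. Select $\Sigma_0=U_0\Lambda_0U_0^\top+I\in\mathcal N$ with probability proportional to
$$
\exp\Big(-\frac{n_0\varepsilon}2\sup_{\mathcal Q\in\mathcal A}\big|\widehat{\mathbb P}(\mathcal Q)-\mathbb P_{\Sigma_0}(\mathcal Q)\big|\Big). \tag{3}
$$
Put $J=(\Lambda_0+I)^{1/2}$ and complete $U_0$ to an orthogonal matrix $(U_0,U_{0\perp})$. Transform the other $N=n-n_0$ records to
$$
y_i=J^{-1}U_0^\top X_i,\qquad z_i=U_{0\perp}^\top X_i,\qquad e_i=y_i/\|y_i\|,
$$
using a fixed unit vector for $e_i$ if $y_i=0$. The next two mechanisms estimate $\Delta=\mathbb E[z_iy_i^\top\mid\Sigma_0]$.

*Legendre mechanism.* Set
$$
a=\frac{(1-\eta)\varepsilon}{2(1+2\eta)},\qquad R=1+2\eta,\qquad \mathcal K=\{v\in\mathbb R^{q\times r}:\|v\|\le1+\eta\},
$$
where $\|\cdot\|$ is the operator norm for matrices. Let $\psi(t)=\mathbb E\operatorname{sign}(t+g)$ with $g\sim N(0,1)$. For a finite family $Y$ of records $(z,e)$, define
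$$
f(w,z)=\psi\Big(\frac{\langle w,z\rangle}{\sqrt{R^2-\|w\|^2}}\Big),\qquad G_Y(v)=a\sum_{(z,e)\in Y}f(ve,z).
$$
For a smooth function $G$ on a neighborhood of $\mathcal K$, let
$$
\Phi_G(t)=\max_{v\in\mathcal K}\Big\{\langle v,t\rangle-\frac q2\|v\|_{\rm F}^2-G(v)\Big\},\qquad \Gamma(G)=\frac1q\sup_{v\in\mathcal K}\|\nabla^2G(v)\|.
$$
The Hessian acts on $\mathbb R^{q\times r}$ with the Frobenius inner product. Let $\mathsf p_G$ be the probability density proportional to $e^{-\Phi_G}$ on $\mathbb R^{q\times r}$. The mechanism has three steps.

1. **Filter.** Replace $z_i$ by $0$ if $\|z_i\|^2>2q$, and call the resulting list $\mathbf x=((z_i,e_i))_{i\le N}$. Say that $i\ne k$ *conflict* if $|\langle z_i,z_k\rangle|>q^{2/3}$. Scan all index pairs in a fixed order. Delete both members of a pair if they conflict and both are still present. Let $\mathsf F(\mathbf x)$ be the surviving family.

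2. **Test.** Call a list of $N$ records with $\|z_i\|^2\le2q$ and $\|e_i\|=1$ *bad* if its filtered family $Y$ has $\Gamma(G_Y)>\eta^2/2$. Let $\mathsf D(\mathbf x)$ be the Hamming distance to the bad lists, capped at $N$. Return $\widehat\Delta=0$ unless
$$
\mathsf D(\mathbf x)+\operatorname{Lap}\Big(\frac1{\eta\varepsilon}\Big)>1+\frac{\log(1/\delta)}{\eta\varepsilon}.
$$

3. **Release.** Draw $\mathsf t\sim\mathsf p_G$ with $G=G_{\mathsf F(\mathbf x)}$, and return
$$
\widehat\Delta=\frac{Rr\sqrt{\pi/2}}{Na\mu_r}\,\mathsf t .
$$

*Clipped mechanism.* Let $[x]_B$ be the projection of $x$ onto $[-B,B]$. Draw $\widehat\Delta$ from the density proportional to
$$
t\mapsto\exp\Big(-\frac{\varepsilon}{4B}\max_{\|v\|_{\rm F}\le1}\Big\{N\langle v,t\rangle-\sum_{i=1}^N\big[\langle v,z_iy_i^\top\rangle\big]_B\Big\}\Big). \tag{4}
$$

> **Algorithm 1: One-round federated PCA**
>
> On each client $j$:
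> 1. Draw a Haar orthogonal matrix $O$ and replace each $X_i$ by $OX_i$.
> 2. Compute the pilot (3) and transform the remaining records.
> 3. Compute $\widehat\Delta$ by the Legendre mechanism if $\kappa_j<\kappa_0$, and by the clipped mechanism otherwise.
> 4. Send the projector $\widehat P_j$ onto the column space of $O^\top(U_0+U_{0\perp}\widehat\Delta J\Lambda_0^{-1})$.
>
> On the server:
>
> 5. Put $K_j=K$ if $\kappa_0\le\kappa_j\le1/\kappa_0$, and $K_j=1$ otherwise. Choose weights $w_j\propto(K_j\Psi_j^2)^{-1}$ that sum to one.
> 6. Output the projector $\widehat P$ onto the top $r$ eigenvectors of $\sum_jw_j\widehat P_j$.

**Lemma 1.** *Under (C1), with $\delta_j\in(0,1)$, Algorithm 1 is federated $(\boldsymbol\varepsilon,\boldsymbol\delta)$-DP for all sufficiently large $p$. No assumption on the data is needed.*

**Theorem 1.** *Assume (C1) and (C2). There is an absolute constant $C$ such that, for every fixed $\eta\in(0,1/10]$ and all sufficiently large $p$, Algorithm 1 satisfies*
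$$
\sup_{\Sigma\in\Theta(\lambda,\sigma^2)}\mathbb E\|\widehat P-P\|_{\rm F}^2\le\frac{1+C\eta}{\sum_{j=1}^m(K_j\Psi_j^2)^{-1}}.
$$

*Proof sketch of Lemma 1 and Theorem 1.* Inserting a record $(z,e)$ changes $\Phi_G$ by at most $a$. It changes the logarithm of the normalizing constant by an average of terms $a\,\mathbb Ef(Ve,z)$, where $V=\nabla\Phi_G(\mathsf t)$. When $\Gamma(G)$ is small, integration by parts shows that every linear functional of $V$ is nearly a centered Gaussian. Since $\psi$ is odd, the expectation is then small for every record, however it was chosen.

The filter turns one replacement into at most two insertions or deletions, so the privacy loss is about $2a\approx\varepsilon$. It also prevents a small group of aligned records from making $\Gamma$ large.

The denominator in $f$ makes the Gaussian expectation of $G$ almost linear in $v$. This keeps $\Gamma$ small even though the pilot is less accurate than the final estimator. When $\Gamma$ is small, $\mathsf t$ lies within about $q\sqrt r$ of $\nabla G(0)$, which is a multiple of $\sum_iz_ie_i^\top$. Rescaling gives the error $\sqrt{\nu_r}\,d/(n\varepsilon)$. Finally, the random rotation makes the mean of each local projector commute with $P$, so averaging introduces no subspace bias. Appendix A gives the full proofs.

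## 3 Minimax Lower Bound

**Theorem 2.** *Under (C1) and (C3), $\mathcal R^*\ge(1-o(1))\mathcal H$.*

The theorem covers fully interactive protocols and permits $\delta_j=0$. It rests on the following information inequality.

**Lemma 2.** *Let $(y_i,z_i)\sim N(0,I_{r+q})$, $i\le n$, be independent, and let $T$ be an $(\varepsilon,\delta)$-DP function of them. If $(n,\varepsilon,\delta)$ satisfies (C1) and (C3), then, uniformly over mechanisms,*
$$
\mathbb E\Big\|\mathbb E\Big[\sum_{i=1}^nz_iy_i^\top\,\Big|\,T\Big]\Big\|_{\rm F}^2\le(1+o(1))\Big(\frac1{nd}+\frac{\nu_r}{n^2\varepsilon^2}\Big)^{-1}=(1+o(1))\frac{d^2}{\xi^2}.
$$

Two steps make the bound sharp. Comparing a record with its reflection produces the constant $\nu_r$. Subtracting a multiple of the other records' scores makes the sampling and privacy terms add.

**Corollary 1.** *Under (C1)–(C3), $(1-o(1))\mathcal H\le\mathcal R^*\le C\mathcal H$ for large $p$. If (1) also holds, then $\mathcal R^*/\mathcal H\to1$, which is (2).*

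*Proof.* The first claim follows from Theorem 2 and from Lemma 1 and Theorem 1 with $\eta=1/10$. Under (1), $\sum_j(K_j\Psi_j^2)^{-1}\sim1/\mathcal H$ for each fixed $\eta$. Hence $\limsup\mathcal R^*/\mathcal H\le1+C\eta$. Let $\eta\downarrow0$. ∎

## 4 Discussions

The main remaining question is the constant in the window $n_j\varepsilon_j^2\asymp d$. Theorem 2 applies there, but our bound on $\Gamma$ is no longer small. We do not claim that (2) holds in this window.

For pure privacy, one can take $a=\varepsilon/4$ and omit the filter and the test. A replacement then changes $\Phi_G$ by at most $\varepsilon/2$, so the release is $\varepsilon$-DP. The error bound in Step 3 of Appendix A.1 doubles and nothing else changes. Thus, under (C1), the first half of (C2), and (1), the risk at $\boldsymbol\delta=0$ lies between $(1-o(1))\mathcal H$ and $(4+o(1))\mathcal H$. We leave open the removal of this factor, an efficient implementation of the pilot and the test, and the sharp constant for estimating $\Sigma$ itself.

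## A Proofs

Throughout, $\sigma=1$, $\eta$ is fixed, and $p$ is sufficiently large. Constants $C,c$ are absolute, and $C_\eta,c_\eta$ depend only on $\eta$. All estimates are uniform over clients and over $\Sigma$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-c_\eta p^{1/3})$. Facts (F1)–(F4) and Lemmas 3–5 are in Appendix B.

Condition (C1) implies
$$
\xi\to0,\qquad \xi(1+\lambda)/\lambda\to0,\qquad\text{and, if }\kappa\le1,\quad \varepsilon r=\frac{\kappa dr}{n\varepsilon}\to0. \tag{5}
$$
For the second limit, use $(1+\lambda)/\lambda\le2$ when $\lambda\ge1$, and $(1+\lambda)/\lambda\le\sqrt{2/h}$ otherwise.

### A.1 Proof of Theorem 1

Steps 1–4 show that each client satisfies
$$
\|\widehat P_j-P\|_{\rm F}^2\le(1+C\eta)K_j\Psi_j^2\qquad\text{w.o.p.} \tag{6}
$$
The parameter class is rotation invariant, so in these steps we condition on $O$ and suppress it.

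**Step 1: the pilot.** Membership in a set of $\mathcal A$ is decided by one quadratic polynomial in $2pr+1$ parameters. Warren's (1968) bound on sign patterns therefore gives $\mathcal A$ VC dimension at most $Cd$. By the VC inequality and bounded differences, with probability at least $1-e^{-d}$,
$$
\sup_{\mathcal A}|\widehat{\mathbb P}-\mathbb P_\Sigma|\le s_0:=C\sqrt{d/n_0}\le C_\eta\xi.
$$
Every inverse covariance in the model has the form $I-L_1L_1^\top$. Hence $\mathcal A$ contains each set on which one model density exceeds another. The supremum in (3) is thus within $s_0$ of $\mathsf{TV}(\Sigma,\Sigma_0)$.

Some point of $\mathcal N$ is within $\xi$ of $\Sigma$. A point at distance $s\ge2\xi+4s_0$ is therefore selected with probability at most $e^{-n_0\varepsilon s/4}$.

We next count candidates. Let $\xi\le s\le1/200$. By (F1), the map $\Sigma'\mapsto\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$ sends the points of $\mathcal N$ within distance $s$ of $\Sigma$ to matrices of Frobenius norm at most $100s\le1/2$. These matrices have rank at most $2r$. They are $\xi/3$-separated, again by (F1). By (F2), there are at most $(Cs/\xi)^{Cd}$ of them.

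Also $\mathsf{TV}(\Sigma',\Sigma'')\le\frac32\|\Sigma'-\Sigma''\|_{\rm F}$ throughout the model. So (F2), $\xi\ge d/(n\varepsilon)$ and (C1) give
$$
\log|\mathcal N|\le Cd\log\{CC_0\sqrt r(1+\lambda)/\xi\}=o(n\varepsilon).
$$
Since $n_0\varepsilon\xi\ge\eta d$, the probability of selecting a point farther than $k_0\xi$ is at most
$$
\sum_{k\ge k_0}(Ck)^{Cd}e^{-\eta dk/4}+|\mathcal N|e^{-\eta n\varepsilon/800}\le e^{-d},
$$
for a large integer $k_0$ depending only on $\eta$.

Condition on a pilot within distance $k_0\xi$. By (F1), the remaining records are independent with
$$
\binom{y_i}{z_i}\sim N(0,I+\Xi),\qquad \Xi=\begin{pmatrix}\Xi_{11}&\Delta^\top\\ \Delta&\Xi_{22}\end{pmatrix},\qquad\|\Xi\|_{\rm F}\le\zeta:=100k_0\xi=o(1). \tag{7}
$$
In particular,
$$
z\mid y\sim N(Ly,\Omega),\qquad L=\Delta(I+\Xi_{11})^{-1},\qquad\|L\|_{\rm F}\le2\zeta,\quad\|\Omega-I\|\le2\zeta. \tag{8}
$$

Let $\mathbb E_0$ denote expectation when $\Xi=0$. The chi-square divergence from that law is $\det(I-\Xi^2)^{-1/2}-1\le\zeta^2$. Hence, for any function $\phi$ of one record,
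$$
|\mathbb E\phi-\mathbb E_0\phi|\le\zeta(\mathbb E_0\phi^2)^{1/2},\qquad \mathbb E|\phi|\le2(\mathbb E_0\phi^2)^{1/2}. \tag{9}
$$
For $\|u\|_{\rm F}=1$, independence of $e$ and $\|y\|$ under $\mathbb E_0$ gives
$$
\mathbb E_0\|ue\|^{2k}=\frac{\mathbb E_0\|uy\|^{2k}}{\mathbb E_0\|y\|^{2k}}\le(2k/r)^k. \tag{10}
$$
By (9) and (10), both $\langle u,zy^\top\rangle$ and $\sqrt r\langle u,ze^\top\rangle$ have $k$th absolute moments at most $k!\,C^k$.

**Step 2: reduction to estimating $\Delta$.** Put $D=\Lambda_0J^{-2}$. Then $\|D^{-1}\|\le(1+\lambda)/\lambda$ and $\|D^{-1}J^{-1}\|\le h^{-1/2}$. In the basis $(U_0,U_{0\perp})$,
$$
(\Sigma-I)U_0=\binom{J(D+\Xi_{11})J}{\Delta J}.
$$
The upper block is invertible by (5). So the range of $P$ is the graph of $A=\Delta(D+\Xi_{11})^{-1}J^{-1}$. The client returns the graph of $\widehat A=\widehat\Delta D^{-1}J^{-1}$, and
$$
\widehat A-A=\big\{\widehat\Delta-\Delta+\Delta(D+\Xi_{11})^{-1}\Xi_{11}\big\}D^{-1}J^{-1}.
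$$
The last term in braces has Frobenius norm at most $2\zeta^2(1+\lambda)/\lambda=o(\xi)$. By the Lipschitz bound in Appendix C,
$$
\|\widehat P_j-P\|_{\rm F}\le\sqrt{2/h}\,\big(\|\widehat\Delta-\Delta\|_{\rm F}+o(\xi)\big). \tag{11}
$$

**Step 3: the Legendre mechanism.** Gaussian tail bounds show that some $z_i$ is truncated, or some pair conflicts, with probability at most $Cn^2e^{-cq^{1/3}}$. By (C2), the filter leaves the sample unchanged w.o.p. By Lemma 5 and (5), a small enough $\kappa_0$ ensures that $\Gamma(G)\le\eta^2/4$ w.o.p.

If $k$ records are then replaced, Lemma 4 shows that $\Gamma$ of the filtered family increases by at most $C_\eta a(1+kq^{-1/3})$. Since $a\to0$, it follows that $\mathsf D(\mathbf x)\ge c_\eta q^{1/3}/\varepsilon$. By (C2), the test passes w.o.p.

Let $\widetilde\Delta=\frac r{N\mu_r}\sum_iz_ie_i^\top$. We have $\nabla G(0)=\frac aR\sqrt{2/\pi}\sum_iz_ie_i^\top$. Lemma 3(i) therefore gives, w.o.p.,
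$$
\|\widehat\Delta-\widetilde\Delta\|_{\rm F}\le R(1+\eta^2)(1+\eta)\frac{\sqrt{\nu_r}\,d}{2Na}\le(1+C\eta)\frac{\sqrt{\nu_r}\,d}{n\varepsilon}.
$$
Bernstein's inequality on a $1/2$-net of the Frobenius unit sphere gives, w.o.p.,
$$
\|\widetilde\Delta-\mathbb E\widetilde\Delta\|_{\rm F}\le C\sqrt{d/N}\le C\sqrt\kappa\,\xi.
$$

For the bias, note that $\mathbb E_0[ye^\top]=(\mu_r/r)I$. For a unit vector $b$, we have $\mathbb E_0(b^\top ye^\top b)^2=3/(r+2)$. Since $ye^\top$ is symmetric, (9) gives $\|(r/\mu_r)\mathbb E[ye^\top]-I\|\le C\zeta$. Now $\mathbb E[ze^\top]=L\,\mathbb E[ye^\top]$, so $\|\mathbb E\widetilde\Delta-\Delta\|_{\rm F}\le C\zeta^2=o(\xi)$.

Taking also $\kappa_0\le\eta^2$, we obtain $\|\widehat\Delta-\Delta\|_{\rm F}\le(1+C\eta)\xi$ w.o.p.

**Step 4: the clipped mechanism.** Write $S_i=z_iy_i^\top$, $\bar\Delta=N^{-1}\sum_iS_i$ and $\widehat\Sigma_y=N^{-1}\sum_iy_iy_i^\top$. By (8), $\bar\Delta-\Delta$ has the law of
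$$
L(\widehat\Sigma_y-I-\Xi_{11})+N^{-1/2}\Omega^{1/2}Z\widehat\Sigma_y^{1/2},
$$
where $Z$ is an independent $q\times r$ standard Gaussian matrix. W.o.p., $\|\widehat\Sigma_y-I-\Xi_{11}\|\le C\sqrt{p/N}$ and $\|Z\|_{\rm F}\le(1+\eta)\sqrt d$. Thus $\|\bar\Delta-\Delta\|_{\rm F}\le(1+C\eta)\sqrt{d/n}$ w.o.p.

Let $\vartheta(x)=x-[x]_B$ and
$$
\omega=\sup_{\|v\|_{\rm F}\le1}\Big|\frac1N\sum_i\vartheta(\langle v,S_i\rangle)\Big|.
$$
Under $\mathbb E_0$, each summand has mean zero by symmetry and second moment at most $Ce^{-cB}$. By (9), its actual mean is at most $C\zeta e^{-cB}$ in absolute value.

The increment of a summand between $v$ and $v'$ is bounded by $|\langle v-v',S_i\rangle|$. It vanishes unless one of the two projections exceeds $B$ in absolute value. By Cauchy–Schwarz, its $k$th absolute moment is at most $k!(C\|v-v'\|_{\rm F})^ke^{-cB}$.

Chain from $v=0$ through $2^{-l}$-nets, which have at most $e^{Cdl}$ points. Applying Bernstein's inequality at each level gives, w.o.p.,
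$$
\omega\le C\zeta e^{-cB}+C\sum_{l\ge1}2^{-l}\Big(e^{-cB}\sqrt{\frac{dl}N}+\frac{dl}N\Big)\le Ce^{-cB}(\zeta+\xi)+C\xi^2.
$$
Choose $B$, depending only on $\eta$, so that the right side is at most $\eta\xi$ for large $p$.

Put $\beta=N\varepsilon/(4B)$. The exponent in (4) differs from $-\beta\|t-\bar\Delta\|_{\rm F}$ by at most $\beta\omega$. Comparison with a gamma variable of shape $d$ and rate $\beta$ gives
$$
\mathbb P\big(\|\widehat\Delta-\bar\Delta\|_{\rm F}>x\mid\text{data}\big)\le e^{2\beta\omega}2^de^{-\beta x/2}.
$$
Take $x=4\omega+4d/\beta$. Then, w.o.p.,
$$
\|\widehat\Delta-\Delta\|_{\rm F}\le\big(1+C\eta+CB\min\{1,\kappa^{-1/2}\}\big)\xi .
$$
Decrease $\kappa_0$ so that $B\sqrt{\kappa_0}\le\eta$, and take $K=CB^2$ with $C$ large. Together with (11) and Step 3, this proves (6).

**Step 5: aggregation.** The squared loss is at most $2r$, and $\Psi_j^2\ge1/(n_j\lambda)$. Hence (6), (C1) and (C2) imply
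$$
\mathbb E\|\widehat P_j-P\|_{\rm F}^2\le(1+C\eta)K_j\Psi_j^2,\qquad \mathbb E\|\widehat P_j-P\|_{\rm F}^4=o(\Psi_j^2). \tag{12}
$$
Let $\bar P=\sum_jw_j\widehat P_j$, $M=\mathbb E\bar P$ and $Z=\bar P-M$. The orthogonal matrix $2P-I$ preserves the law of the data. Because $O$ is Haar distributed, conjugation by $2P-I$ also preserves the law of each $\widehat P_j$. Thus $M$ commutes with $P$. By (12), $\|M-P\|\le\eta/2$.

These two properties give
$$
\langle M,P-\widehat P\rangle\ge(1-\eta)(r-\langle P,\widehat P\rangle)=\frac{1-\eta}2\|\widehat P-P\|_{\rm F}^2.
$$
Since $\langle\bar P,\widehat P-P\rangle\ge0$, we always have $\|\widehat P-P\|_{\rm F}\le3\|Z\|_{\rm F}$.

A sharper bound holds when $\|Z\|_{\rm F}\le\eta/2$. Let $\chi$ equal $0$ below $\eta$, equal $1$ above $1-\eta$, and be linear in between. Then $\chi(M)=P$ and $\chi(\bar P)=\widehat P$. Expanding in the two eigenbases shows that a scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in Frobenius norm. So $\|\widehat P-P\|_{\rm F}\le\|Z\|_{\rm F}/(1-2\eta)$ on this event. Consequently,
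$$
\mathbb E\|\widehat P-P\|_{\rm F}^2\le(1-2\eta)^{-2}\mathbb E\|Z\|_{\rm F}^2+36\eta^{-2}\mathbb E\|Z\|_{\rm F}^4.
$$

Set $s^2=\sum_jw_j^2K_j\Psi_j^2=1/\sum_j(K_j\Psi_j^2)^{-1}$, which tends to zero. Independence and (12) give $\mathbb E\|Z\|_{\rm F}^2\le(1+C\eta)s^2$ and
$$
\mathbb E\|Z\|_{\rm F}^4\le3(\mathbb E\|Z\|_{\rm F}^2)^2+16\sum_jw_j^4\,\mathbb E\|\widehat P_j-P\|_{\rm F}^4=o(s^2).
$$
This proves the theorem. ∎

### A.2 Proof of Lemma 1

A replacement changes the exponent in (3) or (4) by at most $\varepsilon/2$, so both mechanisms are $\varepsilon$-DP. The two stages use disjoint records, and $O$ is independent of the data. It remains to treat the Legendre mechanism for a fixed pilot.

First let $Y'$ be obtained from $Y$ by inserting $(z,e)$, and suppose that $\Gamma(G_Y),\Gamma(G_{Y'})\le\eta^2$. For $s\in[0,1]$, put $G_s=(1-s)G_Y+sG_{Y'}$. Then $\Gamma(G_s)\le\eta^2$. The maximizer $V_s(t)$ defining $\Phi_{G_s}(t)$ is unique, so the envelope theorem gives
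$$
\partial_s\Phi_{G_s}(t)=-af(V_s(t)e,z).
$$
This derivative is bounded, so we may differentiate the normalizing integral:
$$
\partial_s\log\mathsf p_{G_s}(t)=af(V_s(t)e,z)-a\,\mathbb E_{\mathsf t\sim\mathsf p_{G_s}}f(V_s(\mathsf t)e,z).
$$
Lemma 3(ii) and $|f|\le1$ now yield
$$
\sup_t\big|\log\mathsf p_{G_{Y'}}(t)-\log\mathsf p_{G_Y}(t)\big|\le a(1+2\eta)=(1-\eta)\varepsilon/2. \tag{13}
$$

Let $\mathbf x,\mathbf x'$ be neighboring lists. The distance $\mathsf D$ has sensitivity one, so the test is $\eta\varepsilon$-DP.

If $\mathsf D(\mathbf x)\ge2$, neither list is bad. By Lemma 4(i), both filtered families are one insertion or deletion away from a common family $Y_0$. By Lemma 4(ii) and (5), $\Gamma(G_{Y_0})\le\eta^2/2+C_\eta a\le\eta^2$. Two applications of (13) bound the ratio of the release densities by $e^{(1-\eta)\varepsilon}$. Including the test gives the privacy inequality with factor $e^\varepsilon$.

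If $\mathsf D(\mathbf x)\le1$, the test passes on $\mathbf x$ with probability at most $\delta/2$. Its failure probability on $\mathbf x$ is at most $e^{\eta\varepsilon}$ times that on $\mathbf x'$, and failure produces a fixed output. The $(\varepsilon,\delta)$ inequality follows in this case too. ∎

### A.3 Proof of Lemma 2

Write $S_i=z_iy_i^\top$, $S=\sum_iS_i$, $s=\mathbb E[S\mid T]$ and $\mathcal I=\mathbb E\|s\|_{\rm F}^2$. Since $d^2/\xi^2\to\infty$, we may assume $\mathcal I\ge1$. Define
$$
\alpha=\frac{\mathcal I}{nd}\le1,\qquad\beta=\frac{\nu_r\mathcal I}{n^2\varepsilon^2},\qquad A_i=s-\alpha(S-S_i),\qquad W_i=\langle A_i,S_i\rangle .
$$
We must show that $\alpha+\beta\le1+o(1)$. The $S_i$ are independent, centered and isotropic. Therefore
$$
\sum_i\mathbb EW_i=\mathcal I,\qquad\frac1n\sum_i\mathbb E\|A_i\|_{\rm F}^2=\mathcal I\Big(1-\alpha+\frac\alpha n\Big). \tag{14}
$$

Let $W_i'=\langle A_i,S_i'\rangle$, where $S_i'$ is an independent copy of $S_i$. Apply privacy conditionally on the data in two ways: replace $(y_i,z_i)$ by $(y_i,-z_i)$, or replace it by an independent copy. Averaging over the data gives, for $t>0$,
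$$
\mathbb P(W_i>t)\le e^\varepsilon\mathbb P(W_i<-t)+\delta,\qquad \mathbb P(W_i<-t)\le e^\varepsilon\mathbb P(W_i'<-t)+\delta .
$$
Hence
$$
\mathbb P(W_i>t)-\mathbb P(W_i<-t)\le e^\varepsilon(e^\varepsilon-1)\mathbb P(W_i'<-t)+e^\varepsilon\delta .
$$
Integrate over $(0,t_0)$, and bound the rest of $\mathbb EW_i$ by $\mathbb E(W_i-t_0)_+\le\mathbb EW_i^2/(4t_0)$. Since $W_i'$ is symmetric, optimizing over $t_0$ gives
$$
\mathbb EW_i\le\tfrac12e^\varepsilon(e^\varepsilon-1)\mathbb E|W_i'|+\sqrt{e^\varepsilon\delta\,\mathbb EW_i^2}. \tag{15}
$$

For a fixed matrix $u$, we have $\mathbb E|\langle u,S_i'\rangle|=\sqrt{2/\pi}\,\mathbb E\|uy\|$. This is a symmetric concave function of the $r$ squared singular values of $u$. At fixed Frobenius norm, it is largest when they are equal. Thus
$$
\mathbb E|W_i'|\le\sqrt{\frac2\pi}\frac{\mu_r}{\sqrt r}\,\mathbb E\|A_i\|_{\rm F}=\frac2{\sqrt{\nu_r}}\,\mathbb E\|A_i\|_{\rm F}. \tag{16}
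$$

For the second moments, let $Q=\max_i\|y_i\|^2\,\|\sum_iz_iz_i^\top\|$, so that $\sum_i\langle s,S_i\rangle^2\le Q\|s\|_{\rm F}^2$. Since $n\ge d$, Gaussian tail bounds give $Q\le Cn(r+\log n)$ outside an event of probability $n^{-20}$. They also give $(\mathbb EQ^4)^{1/4}\le Cn(r+\log n)$.

By Jensen's inequality, $(\mathbb E\|s\|_{\rm F}^8)^{1/4}\le(\mathbb E\|S\|_{\rm F}^8)^{1/4}\le Cnd$. Hölder's inequality then shows that the exceptional event contributes at most one to $\mathbb E[Q\|s\|_{\rm F}^2]$. Therefore
$$
\sum_i\mathbb EW_i^2\le2\mathbb E[Q\|s\|_{\rm F}^2]+2\alpha^2n^2d\le Cn(r+\log n)\mathcal I .
$$

Sum (15) over $i$, and use (14), (16), Cauchy–Schwarz and (C3):
$$
\mathcal I\le(1+C\varepsilon)\frac{n\varepsilon}{\sqrt{\nu_r}}\sqrt{\mathcal I(1-\alpha+1/n)}+o(n\varepsilon\sqrt{\mathcal I}).
$$
It follows that $\beta/(1+C\varepsilon)^2\le1-\alpha+o(1)$, and hence $\alpha+\beta\le1+C\varepsilon\beta+o(1)$. Finally, $\varepsilon\beta=\nu_r\alpha d/(n\varepsilon)=o(1)$ by (C1). ∎

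### A.4 Proof of Theorem 2

Consider the submodel $\Sigma_A=\lambda P_A+I$, where $P_A$ projects onto the graph of $A\in\mathbb R^{q\times r}$. With the notation of Appendix C, the vectors $y=(1+\lambda)^{-1/2}U_A^\top X$ and $z=U_{A\perp}^\top X$ are independent standard Gaussians.

Up to terms free of $A$, the log-likelihood of one record is $\lambda X^\top P_AX/\{2(1+\lambda)\}$. By (23), the score of the full sample is
$$
\dot\ell=\sqrt h\,(I+AA^\top)^{-1/2}\Big(\sum_jS^{(j)}\Big)(I+A^\top A)^{-1/2},
$$
where $S^{(j)}$ is the sum of $zy^\top$ over the records of client $j$.

For fixed $A$, the clients' data and private randomness are independent across clients given the transcript. This follows by induction, because each new message conditions only its sender's variables. Put $s_j=\mathbb E_A[S^{(j)}\mid T]$. For $j\ne k$, we then have
$$
\mathbb E_A\langle s_j,s_k\rangle=\mathbb E_A\langle S^{(j)},S^{(k)}\rangle=0.
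$$
Treating the other clients' data as internal randomness, $T$ is an $(\varepsilon_j,\delta_j)$-DP function of the data of client $j$. Lemma 2 gives, uniformly in $A$ and in the protocol,
$$
\mathbb E_A\|\mathbb E_A[\dot\ell\mid T]\|_{\rm F}^2\le h\sum_j\mathbb E_A\|s_j\|_{\rm F}^2\le(1+o(1))\frac{2d^2}{\mathcal H}. \tag{17}
$$

Fix $\theta\in(0,1/2)$ and put $b=\theta/\sqrt d$. Give the entries of $A$ independent priors with density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$. The joint density $\varpi$ is supported in $\{\|A\|_{\rm F}\le\theta\}$ and satisfies $\mathbb E\|\nabla\log\varpi\|_{\rm F}^2=\pi^2d^2/\theta^2$.

Let $\mathcal B(A)$ and $\widehat{\mathcal B}$ be the lower-left $q\times r$ blocks of $P_A$ and $\widehat P$. By symmetry, $\|\widehat P-P_A\|_{\rm F}^2\ge2\|\widehat{\mathcal B}-\mathcal B(A)\|_{\rm F}^2$. Integrate by parts in $A$, as in the van Trees inequality (Gill and Levit, 1995), and use (24):
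$$
\mathbb E\big\langle\widehat{\mathcal B}-\mathcal B(A),\ \mathbb E_A[\dot\ell\mid T]+\nabla\log\varpi(A)\big\rangle=\mathbb E\operatorname{div}\mathcal B(A)\ge d(1-3\theta^2).
$$
The two score terms are uncorrelated, since $\mathbb E_A\dot\ell=0$. Cauchy–Schwarz and (17) give
$$
\mathbb E\|\widehat P-P_A\|_{\rm F}^2\ge\frac{2d^2(1-3\theta^2)^2}{(1+o(1))2d^2/\mathcal H+\pi^2d^2/\theta^2}.
$$
Since $\mathcal H\to0$, we obtain $\liminf\mathcal R^*/\mathcal H\ge(1-3\theta^2)^2$. Let $\theta\downarrow0$. ∎

## B Technical Lemmas

We use Gaussian concentration, symmetrization, the VC inequality and the Sudakov–Fernique inequality as in Vershynin (2018). We also use four published facts.

**(F1)** (Devroye et al., 2018.) For positive definite $\Sigma,\Sigma'$, let $\rho=\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\rm F}\}$. Then $\rho/100\le\mathsf{TV}(\Sigma,\Sigma')\le3\rho/2$.

**(F2)** (Candès and Plan, 2011.) The $p\times p$ matrices of rank at most $k$ and unit Frobenius norm have a $t$-net of size at most $(9/t)^{(2p+1)k}$, for $t\le1$. Consequently, if $p\ge2r$ and $s\ge t$, a $t$-separated set of matrices of rank at most $2r$ and Frobenius norm at most $s$ has at most $(Cs/t)^{Cd}$ elements.

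**(F3)** (Pinelis and Sakhanenko, 1986.) Let $Z_i$ be independent centered elements of a separable Banach space, with $\sum_i\mathbb E\|Z_i\|^k\le k!\,s^2b^{k-2}/2$ for all $k\ge2$. With probability at least $1-e^{-x}$,
$$
\Big\|\sum_iZ_i\Big\|\le\mathbb E\Big\|\sum_iZ_i\Big\|+C(s\sqrt x+bx).
$$

**(F4)** (Chen et al., 2011, Lemma 2.4.) If $\phi$ is continuous, $|\phi|\le1$, and $\phi$ has mean zero under $N(0,1)$, then $g'(x)-xg(x)=\phi(x)$ has a $C^1$ solution with $|g'|\le2$.

**Lemma 3.** *Let $r=o(p)$, $\Gamma(G)\le\eta^2$, $\mathsf t\sim\mathsf p_G$ and $V=\nabla\Phi_G(\mathsf t)$. The following hold for large $p$, uniformly in $G$.*

*(i) With probability at least $1-e^{-c_\eta q}$, $\ \|\mathsf t-\nabla G(0)\|_{\rm F}\le(1+\eta^2)(1+\eta)q\sqrt r$.*

*(ii) For every $z\in\mathbb R^q$ and every unit vector $e$, $\ |\mathbb Ef(Ve,z)|\le2\eta$.*

*Proof.* Write $\gamma=\eta^2$. The function $\frac q2\|v\|_{\rm F}^2+G(v)$ is $q(1-\gamma)$-strongly convex on $\mathcal K$. Hence $\nabla\Phi_G(t)$ is the unique maximizer in the definition of $\Phi_G(t)$, and it is Lipschitz in $t$. Almost surely, $H=q\nabla^2\Phi_G(\mathsf t)$ exists and satisfies $0\preceq H\preceq(1-\gamma)^{-1}I$.

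On the event $\mathcal E=\{\|V\|<1+\eta\}$, the maximizer is interior, so
$$
\mathsf t=qV+\nabla G(V),\qquad H=(I+q^{-1}\nabla^2G(V))^{-1}\succeq(1+\gamma)^{-1}I. \tag{18}
$$

Since $\mathcal K$ contains the Frobenius unit ball, $e^{-\Phi_G}$ decays exponentially. For $\|u\|_{\rm F}=1$, put $W_u=\sqrt q\langle V,u\rangle$, which is bounded. Integration by parts in direction $u$ gives, for every $C^1$ function $g$,
$$
\mathbb E[W_ug(W_u)]=\mathbb E[g'(W_u)\langle u,Hu\rangle]. \tag{19}
$$
Take $g(x)=e^{sx}$ and integrate the resulting differential inequality in $s\ge0$. This gives $\mathbb Ee^{sW_u}\le e^{s^2/\{2(1-\gamma)\}}$.

Thus, for unit $e$, the vector $Y=\sqrt{q(1-\gamma)}\,Ve$ satisfies $\mathbb Ee^{\langle b,Y\rangle}\le e^{\|b\|^2/2}$ for all $b$. Averaging over a Gaussian $b$ gives $\mathbb Ee^{s\|Y\|^2/2}\le(1-s)^{-q/2}$ for $0<s<1$. Chernoff's bound yields
$$
\mathbb P\Big(\|Ve\|^2>\frac{1+x}{1-\gamma}\Big)\le e^{-qx^2/8},\qquad0<x\le1. \tag{20}
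$$

Apply (20) with $x=\eta/2$ on an $\eta/4$-net of the unit sphere in $\mathbb R^r$. Outside an event of probability $(12/\eta)^re^{-q\eta^2/32}$,
$$
\|V\|\le\frac{1+\eta/3}{1-\eta/4}<1+\eta.
$$
So $\mathbb P(\mathcal E^c)\le e^{-c_\eta q}$. Part (i) follows from (18), since $\|\nabla G(V)-\nabla G(0)\|_{\rm F}\le\gamma q\|V\|_{\rm F}$ and $\|V\|_{\rm F}\le(1+\eta)\sqrt r$.

For (ii), assume $z\ne0$, since otherwise $f=0$. Put $\rho=\|Ve\|^2$. Apply (19) with $g(x)=x$ and $u=be^\top$, and sum over $b$ in an orthonormal basis of $\mathbb R^q$. By (18), $\mathbb E\rho\ge1-\gamma-o(1)$. Since $\rho$ is bounded, (20) with $x=\gamma$ gives $\mathbb E(\rho-1)_+\le3\gamma+o(1)$. Hence $\mathbb E|\rho-1|\le7\gamma+o(1)$.

We have $|x\psi'(x)|\le1/2$ for all $x$, and $R^2-s\ge2\eta$ for $0\le s\le(1+\eta)^2$. So $s\mapsto\psi(x/\sqrt{R^2-s})$ is $1/(8\eta)$-Lipschitz on this interval, uniformly in $x$. Take
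$$
u=\frac{ze^\top}{\|z\|},\qquad\phi(x)=\psi\Big(\frac{\|z\|x}{\sqrt{q(R^2-1)}}\Big).
$$
Then $\mathbb E|f(Ve,z)-\phi(W_u)|\le7\eta/8+o(1)$. The function $\phi$ is odd and bounded by one. By (F4), (19) and the bounds on $H$,
$$
|\mathbb E\phi(W_u)|\le2\,\mathbb E|1-\langle u,Hu\rangle|\le\frac{2\gamma}{1-\gamma}+o(1).
$$
The two bounds sum to at most $2\eta$ for large $p$. ∎

The last two lemmas use derivative bounds for $f$. Put $\tau=(R^2-\|w\|^2)^{1/2}$ and $\ell=\langle w,z\rangle/\tau$. Derivatives in $w$, in a direction $b\in\mathbb R^q$, satisfy
$$
\partial_b\ell=\frac{\langle b,z\rangle}\tau+\frac{\ell\langle w,b\rangle}{\tau^2},\qquad \partial_b^2\ell=\frac{2\langle b,z\rangle\langle w,b\rangle}{\tau^3}+\ell\Big(\frac{\|b\|^2}{\tau^2}+\frac{3\langle w,b\rangle^2}{\tau^4}\Big).
$$
Every derivative of $\psi$ of positive order is a polynomial times $e^{-\ell^2/2}$, which absorbs all powers of $\ell$. Also $\tau^2\ge2\eta$ when $\|w\|\le1+\eta$. On this ball, the chain rule therefore gives
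$$
\begin{aligned}
|\partial_b^2f|&\le C_\eta(\|b\|^2+\langle b,z\rangle^2),\\
|\partial_{b'}\partial_b^2f|&\le C_\eta(\|b\|^2+\langle b,z\rangle^2)(\|b'\|+|\langle b',z\rangle|).
\end{aligned} \tag{21}
$$

**Lemma 4.** *(i) The family $\mathsf F(\mathbf x)$ has no conflicts. If $\mathbf x$ and $\mathbf x'$ are neighbors, then $\mathsf F(\mathbf x)$ and $\mathsf F(\mathbf x')$ are each one insertion or deletion away from a common family.*

*(ii) If $Y$ consists of $k$ records with $\|z_i\|^2\le2q$ and no conflicts, then $\Gamma(G_Y)\le C_\eta a(1+kq^{-1/3})$.*

*Proof.* Two conflicting survivors would have been deleted when their pair was scanned. This proves the first assertion.

Suppose the lists differ at index $i$. Compare the scan of $\mathbf x$ with the scan in which $i$ is absent from the start. We claim that the two sets of present indices always differ in exactly one index. Suppose the extra index is $k$. The scans act differently only on a conflicting pair $\{k,l\}$ with $l$ present in both. One scan then deletes $k$ and $l$ while the other does nothing, so $l$ becomes the only difference. This proves the claim. The scan without $i$ is the same for $\mathbf x$ and $\mathbf x'$, and its output is the required common family.

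For (ii), the Gram matrix of the matrices $z_ie_i^\top$ has diagonal entries at most $2q$. Its off-diagonal entries are at most $q^{2/3}$ in absolute value. By Gershgorin's theorem, for $\|u\|_{\rm F}=1$,
$$
\sum_i\big(\|ue_i\|^2+\langle ue_i,z_i\rangle^2\big)\le k+2q+kq^{2/3}.
$$
Now apply (21). ∎

**Lemma 5.** *Assume (C1) and $\kappa\le1$. Let $Y$ consist of $N$ independent records drawn according to (7), without truncation or filtering. With probability at least $1-e^{-d}$,*
$$
\Gamma(G_Y)\le C_\eta(\xi+\sqrt\kappa+\varepsilon r).
$$

*Proof.* Fix $u$ with $\|u\|_{\rm F}=1$. Let $\phi_i(v)$ be the second derivative of $v\mapsto f(ve_i,z_i)$ in direction $u$.

*The mean.* By (8) and the definition of $\psi$,
$$
\mathbb E[f(w,z)\mid y]=\psi(\bar\ell(w)),\qquad\bar\ell(w)=\frac{\langle w,Ly\rangle}{\sqrt{R^2+w^\top(\Omega-I)w}}.
$$
For $\|w\|\le1+\eta$, we have $|\partial_b\bar\ell|\le C\|Ly\|\|b\|$ and $|\partial_b^2\bar\ell|\le C\zeta\|Ly\|\|b\|^2$. The bound (21) justifies differentiating under the expectation. Using (8)–(10) and Cauchy–Schwarz,
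$$
\sup_{v\in\mathcal K}|\mathbb E\phi_i(v)|\le C\,\mathbb E\big[\|ue\|^2(\|Ly\|^2+\zeta\|Ly\|)\big]\le C\zeta^2/r. \tag{22}
$$

*The fluctuation.* Put $F_i=C_\eta(\|ue_i\|^2+\langle ue_i,z_i\rangle^2)$. Since $f$ is odd in $w$, $\phi_i(0)=0$. By (21), $|\phi_i|\le F_i$ on $\mathcal K$, and
$$
|\phi_i(v)-\phi_i(v')|\le F_i\big(\|(v-v')e_i\|+|\langle(v-v')e_i,z_i\rangle|\big).
$$
Under $\mathbb E_0$, $F_i$ has the law of $C_\eta\|ue\|^2(1+g^2)$ with an independent $g\sim N(0,1)$. Since $\|ue\|\le1$, (9) and (10) imply
$$
\mathbb EF_i^k\le k!\,C_\eta^k/r^2\quad(k\ge2),\qquad\mathbb E[F_i^2(\|z_i\|^2+q)]\le C_\eta q/r^2.
$$

Let $Z_u=\sup_{v\in\mathcal K}|\sum_i(\phi_i(v)-\mathbb E\phi_i(v))|$. Take independent $g_i\sim N(0,1)$ and $g_i'\sim N(0,I_q)$. Given the data, the increment variances of $v\mapsto\sum_ig_i\phi_i(v)$ are at most those of $v\mapsto\sqrt2\langle v,M\rangle$, where
$$
M=\sum_iF_i(g_iz_i+g_i')e_i^\top.
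$$
Symmetrization and the Sudakov–Fernique inequality give
$$
\mathbb EZ_u\le C\sqrt r\,(\mathbb E\|M\|_{\rm F}^2)^{1/2}\le C_\eta\sqrt{Nd}/r.
$$
Apply (F3) in the space of continuous functions on $\mathcal K$, with $x=4d$. With probability at least $1-e^{-4d}$, $Z_u\le C_\eta(\sqrt{Nd}/r+d)$.

Take a union bound over a $1/4$-net of the Frobenius unit sphere with at most $9^d$ points. Together with (22), this gives
$$
\Gamma(G_Y)\le\frac{C_\eta a}q\Big(\frac{N\zeta^2}r+\frac{\sqrt{Nd}}r+d\Big)\le C_\eta\Big(\frac{n\varepsilon}d\,\xi^2+\sqrt\kappa+\varepsilon r\Big).
$$
Since $\kappa\le1$, we have $\xi\le Cd/(n\varepsilon)$, and the claim follows. ∎

## C Some Linear Algebra

For $A\in\mathbb R^{q\times r}$, define
$$
U_A=\binom{I}{A}(I+A^\top A)^{-1/2},\qquad U_{A\perp}=\binom{-A^\top}{I}(I+AA^\top)^{-1/2},\qquad P_A=U_AU_A^\top .
$$
The matrix $(U_A,U_{A\perp})$ is orthogonal. The derivative of $M(M^\top M)^{-1}M^\top$ in direction $\dot M$ is $(I-M(M^\top M)^{-1}M^\top)\dot M(M^\top M)^{-1}M^\top$ plus its transpose. Taking $M=\binom IA$ and $\dot M=\binom0H$ gives
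$$
\partial_HP_A=U_{A\perp}\widetilde HU_A^\top+U_A\widetilde H^\top U_{A\perp}^\top,\qquad\widetilde H=(I+AA^\top)^{-1/2}H(I+A^\top A)^{-1/2}. \tag{23}
$$
Thus $\|\partial_HP_A\|_{\rm F}\le\sqrt2\|H\|_{\rm F}$. Integrating along a segment yields $\|P_A-P_{A'}\|_{\rm F}\le\sqrt2\|A-A'\|_{\rm F}$.

The lower-left block of $P_A$ is $\mathcal B(A)=AQ$, where $Q=(I+A^\top A)^{-1}$. Its derivative is
$$
\partial_H\mathcal B=HQ-AQ(H^\top A+A^\top H)Q.
$$
If $\|A\|\le\theta$, then $\|Q\|\le1$ and $\|Q-I\|\le\theta^2$, so $\|\partial_H\mathcal B-H\|_{\rm F}\le3\theta^2\|H\|_{\rm F}$. Taking the trace of this linear map gives
$$
\operatorname{div}\mathcal B(A)\ge d(1-3\theta^2). \tag{24}
$$
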